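# Nearest Neighbor Estimates of Entropy for Circular Gibbs Distributions of High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nearest neighbor (NN) estimates of entropy are applied to molecules with many torsion angles, but their theory treats the number $m$ of angles as fixed. We obtain an expansion of their bias that is uniform in $m$, the neighbor rank $k$ and the sample size $n$. It holds for independent samples from Gibbs densities on the torus whose potential is analytic with a bounded total interaction per angle. The interactions need not be weak or of finite range. Under a non-degeneracy condition, for fixed $k$ and large $m$, a fixed accuracy takes $m^{m/4}e^{O(m)}$ observations with a circular distance and $m^{m}e^{O(m)}$ with the Euclidean distance. At such sample sizes we also find the leading term of the variance of the circular estimates. Extrapolation in $n$ lowers the requirement to $(C\ln m)^m$. Finally, under a zero-freeness condition, which we verify for finite-range chains and for weak couplings, an estimate built from the distances to all neighbors needs only quasi-polynomially many observations, and polynomially many for a fixed accuracy per angle.

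**Keywords:** circular random variables; differential entropy; nearest neighbor; high dimension; sample size; Gibbs distribution

---

## 1. Introduction

The free energy of folding or binding of a flexible molecule depends on the entropy of its torsion angles. These angles form a circular random vector $\Theta\in[0,2\pi)^m$, where $m$ ranges from a handful for a small organic molecule to thousands for a protein. The density $f$ of $\Theta$ usually has many modes, which the Gaussian approximation of Karplus and Kushick [1] cannot describe. The entropy $H(f)=E(-\ln f(\Theta))$ is therefore often estimated by the NN method of Kozachenko and Leonenko [2] and Singh *et al.* [3]; see Hnizdo *et al.* [4].

Misra, Singh and Hnizdo [5] adapted the method to the torus. Let $y_i\in[-\pi,\pi]$ represent $\phi_i-\theta_i$ modulo $2\pi$, and put

$$d_1^2(\theta,\phi)=\sum_{i=1}^m y_i^2,\qquad d_2^2(\theta,\phi)=2\sum_{i=1}^m(1-\cos y_i).$$

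Let $d_0$ be the Euclidean distance on $[0,2\pi)^m$. Given independent observations $\Theta_1,\dots,\Theta_n$, let $d_l(i,k,n)$ be the distance from $\Theta_i$ to its $k$th nearest neighbor. The three estimators are

$$\hat H^{(l)}_{k,n}=\frac1n\sum_{i=1}^n\ln V\big(d_l(i,k,n)\big)+\ln n-\psi(k),\qquad l=0,1,2. \tag{1}$$

Here $\psi$ is the digamma function and $V(\rho)$ is the volume of a $d_l$-ball of radius $\rho$. For $l=0$, $V(\rho)=\omega_m\rho^m$ with $\omega_m=\pi^{m/2}/\Gamma(m/2+1)$.

The authors of [5] asked for the bias and variance as functions of $k$, $n$, $m$ and characteristics of $f$. Their simulations raised two further questions. The circular estimates crossed the true entropy and then approached it from below. Also, on large samples they did no better than the Euclidean estimate, which cast doubt on the value of circular distances.

Much is now known for fixed $m$. Delattre and Fournier [6] and Berrett, Samworth and Yuan [7] expanded the bias in powers of $n^{-2/m}$, found the asymptotic variance, and cancelled bias terms by extrapolation or weighting. These are the results closest to ours. Jiao, Gao and Han [8] proved near-minimax rates on the torus, and Devroye and Györfi [9] characterized consistency. The error terms in this theory have constants that depend on $m$, so they do not give the sample size needed for a large molecule. Indeed, we shall see that the leading term of the fixed-$m$ expansion predicts the wrong sample size and the wrong sign of the error. Lombardi and Pant [10] discussed the deterioration with dimension. The large deviation theory reviewed by Dembo and Kontoyiannis [11] describes logarithms of ball probabilities for stationary sources to within $o(m)$. We know of no earlier bias expansion that is uniform in $m$.

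Fix $K\ge1$. Let $\mathcal G_m(K)$ be the class of densities $f\propto e^{-U}$ whose real potential $U(\theta)=\sum_{\alpha\in\mathbb Z^m}u_\alpha e^{\mathrm i\alpha\cdot\theta}$ satisfies

$$\max_{i}\sum_{\alpha:\,\alpha_i\ne0}|u_\alpha|\,e^{|\alpha|_1/K}\le K. \tag{2}$$

For suitable $K$, this includes trigonometric force fields of bounded degree and bounded strength per angle at any fixed temperature. It also includes multivariate von Mises densities [12] with bounded concentrations and bounded absolute row sums of couplings. No decay of correlations is assumed. Write $W=\Delta f/f=|\nabla U|^2-\Delta U$. Some results need the non-degeneracy condition

$$E\,W(\Theta)^2\ge\kappa m\quad\text{for a fixed }\kappa>0, \tag{3}$$

which is discussed in Remark 2.1.

In Section 2 we show that, with $z=(k/n)^{2/m}$ and $m\ge6$, both circular estimators have bias

$$-a_fz+b_fz^2+O(z/m+z^2+mz^3)$$

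uniformly over $\mathcal G_m(K)$. The coefficients are explicit, and under (3) they satisfy $a_f\asymp1$ and $b_f\asymp m$. Section 3 treats the variance, Section 4 the Euclidean estimator, and Section 5 an estimator that uses all neighbors. Table 1 collects the resulting sample sizes. Section 6 returns to the simulations of [5], and the Appendix proves the analytic lemmas.

**Table 1.** Sample size beyond which the root mean square error is at most $\varepsilon$, for $f\in\mathcal G_m(K)$ and fixed $k$, as $m\to\infty$ with $m\varepsilon\to\infty$ and $\varepsilon/m\to0$.

| Estimator | Sample size | Further assumption |
|---|---|---|
| Euclidean distance | between $(cm/\varepsilon)^m$ and $(Cm/\varepsilon)^m$ | none |
| Either circular distance | $\big((1+o(1))\,b_f/\varepsilon\big)^{m/4}$ | non-degeneracy (3) |
| Circular, extrapolated in $n$ | at most $\big(C\ln(4m/\varepsilon)\big)^m$ | none |
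| Circular, all neighbors | at most $(2m)^{C\ln^C(4m/\varepsilon)}$ | zero-freeness (19) |

Throughout, $c$, $C$, $m_0$ and the constants in $O(\cdot)$ and $\asymp$ are positive and may change from line to line. Unless stated otherwise, they depend only on $K$, and on $\kappa$ when (3) is assumed.

## 2. Bias of the Estimates Based on Circular Distances $d_1$ and $d_2$

We begin with elementary consequences of (2). Changing one angle changes $U$ by at most $2K$. Hence the joint density of any $q$ angles, conditional on any others, lies between $C^{-q}$ and $C^q$. In particular, $f^{1/m}\asymp1$. Termwise differentiation gives

$$|\partial_iU|+|\partial_i^2U|+|\partial_i\Delta U|+\big|\partial_i|\nabla U|^2\big|\le C. \tag{4}$$

For smooth periodic $G$, integration by parts gives

$$E(WG)=E(\nabla U\cdot\nabla G). \tag{5}$$

In particular, $EW=0$ and $EW^2\le Cm$.

Let $d$ be any of the three distances. Put $P(\theta,\rho)=\Pr\{d(\theta,\Theta)\le\rho\}$, let $\rho(\theta,p)$ solve $P(\theta,\rho)=p$ for $0<p<1$, and define

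$$\beta(\theta,p)=\ln\frac{f(\theta)\,V(\rho(\theta,p))}{p}.$$

The variable $P_1=P(\Theta_1,d(1,k,n))$ is independent of $\Theta_1$ and has the beta distribution with parameters $k$ and $n-k$. Therefore

$$E\hat H^{(l)}_{k,n}-H(f)=E\beta(\Theta_1,P_1)+\ln n-\psi(n),\qquad 0<\ln n-\psi(n)<1/n. \tag{6}$$

If $\rho$ is at most the diameter, the part of the sample space within distance $\rho$ of $\theta$ contains a cube of side $\rho/(2\sqrt m)$. Its volume is at most $\omega_m(\pi\rho/2)^m$. Thus

$$P(\theta,\rho)^{1/m}\asymp V(\rho)^{1/m}\asymp\rho/\sqrt m,\qquad|\beta(\theta,p)|\le Cm. \tag{7}$$

For the rest of this section, $d$ is $d_1$ or $d_2$. A direct Taylor expansion of $f$ does not give uniform remainders, because $f$ may vary by a factor $\exp(cm\sqrt z)$ across an NN ball. We work instead with the Laplace transform

$$Z_\theta(\lambda)=E\exp\{-\lambda\, d^2(\theta,\Theta)/2\}.$$

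The first lemma controls its logarithm. The second shows that this control survives Laplace inversion. Both are proved in the Appendix.

**Lemma 2.1.** There is $\lambda_0=\lambda_0(K)\geq 1$ such that, for $f\in\mathcal G_m(K)$, every $\theta$ and $\operatorname{Re}\lambda\ge\lambda_0$,

$$Z_\theta(\lambda)=f(\theta)\,(2\pi/\lambda)^{m/2}e^{m\Lambda(\lambda)},\qquad|\Lambda(\lambda)|\le C/\operatorname{Re}\lambda,$$

with $\Lambda$ holomorphic. For every integer $r\ge1$ there is a function $\Lambda_r$, holomorphic on $|\tau|\le c/r$, such that $|\Lambda_r(\tau)|\le C|\tau|$ and

$$|\Lambda(\lambda)-\Lambda_r(1/\lambda)|\le(Cr/\operatorname{Re}\lambda)^r\quad\text{for }\operatorname{Re}\lambda\ge r/c.$$

Both functions are real on the real axis.

**Lemma 2.2.** Let $\nu=m/2+1$. For a bounded holomorphic function $g$ on $\operatorname{Re}\zeta>1/2$, with supremum norm $\|g\|$, put

$$I(g)=\frac{\Gamma(\nu)\,\nu^{1-\nu}}{2\pi\mathrm i}\int_{\operatorname{Re}\zeta=1}e^{\nu\zeta}\zeta^{-\nu}e^{mg(\zeta)}\,d\zeta .$$

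On the ball $\|g\|\le c$ we have $I(g)=e^{m\mathcal L(g)}$, where $\mathcal L$ is holomorphic, $\mathcal L(0)=0$, and

$$|\mathcal L(g)-\mathcal L(\tilde g)|\le C\|g-\tilde g\|,\qquad|\mathcal L(g)-g(1)|\le C\big(\|g\|^2+\|g\|/\sqrt m\big).$$

The constants are absolute. If $g$ is real on the real axis, then $\mathcal L(g)$ is real.

Let $\sigma_m=\big((m+2)\,\omega_m^{2/m}\big)^{-1}$, which tends to $1/(2\pi e)$.

**Lemma 2.3.** Let $f\in\mathcal G_m(K)$. There are functions $\beta_j$ with $|\beta_j|\le m(Cj)^j$ such that, for all $\theta$, $p$ and $r\ge1$,

$$\Big|\beta(\theta,p)-\sum_{j=1}^{r-1}\beta_j(\theta)\,p^{2j/m}\Big|\le m\big(Cr\,p^{2/m}\big)^r. \tag{8}$$

For both circular distances,

$$\beta_1=-\frac{\sigma_m}{2}f^{-2/m}W,\qquad\beta_2=\frac{\sigma_m^2}{8}f^{-4/m}\Big[\Big(1+\frac4m\Big)W^2-\frac{m+2}{m+4}\,\frac{\Delta^2f}{f}\Big]. \tag{9}$$

**Proof.** Put $t=\rho^2/(m+2)$ and suppose that $t\le c/r$. Laplace inversion, followed by the substitution $\lambda=\zeta/t$, gives

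$$P(\theta,\rho)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\lambda=1/t}e^{\lambda\rho^2/2}Z_\theta(\lambda)\frac{d\lambda}{\lambda}=f(\theta)\,\omega_m\rho^m\,I\big(\Lambda(\cdot/t)\big). \tag{10}$$

The integral converges absolutely by Lemma 2.1. By Lemma 2.2, the last factor is $e^{m\varphi(t)}$ with $\varphi(t)=\mathcal L(\Lambda(\cdot/t))$. The function $\varphi_r(t)=\mathcal L(\Lambda_r(t/\cdot))$ is holomorphic on a disc $|t|\le c/r$, where $|\varphi_r(t)|\le C|t|$. For positive $t$ in this disc,

$$|\varphi(t)-\varphi_r(t)|\le(Crt)^r.$$

The same argument for the uniform density gives $V(\rho)=\omega_m\rho^me^{m\varphi^0(t)}$, with an approximant $\varphi^0_r$.

Now take $\rho=\rho(\theta,p)$ and $s=\sigma_mf(\theta)^{-2/m}p^{2/m}$. By (7), $t\asymp s\asymp p^{2/m}$. For $s\le c/r$, equation (10) gives

$$s=te^{2\varphi(t)},\qquad\beta(\theta,p)=m\big(\varphi^0(t)-\varphi(t)\big).$$

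By Cauchy's estimate, $\varphi_r$ and $\varphi_r^0$ have derivatives bounded by $C$ on a smaller disc of radius $c/r$. We choose this disc so that the derivative of $te^{2\varphi_r(t)}$ is within $1/2$ of 1. This map then has a holomorphic inverse $T(s)$ on a disc $|s|\le c/r$, and $|t-T(s)|\le(Crs)^r$. Consequently,

$$\beta(\theta,p)=m(\varphi_r^0-\varphi_r)(T(s))+O\big(m(Crs)^r\big).$$

The first term is holomorphic in $s$, vanishes at 0, and is bounded by $Cm$. Its Taylor expansion proves (8) for $s\le c/r$. The coefficients do not depend on $r$, by uniqueness of asymptotic expansions as $p\to0$. Taking $r=j+1$ gives the bound on $\beta_j$. For $s>c/r$, inequality (8) follows from this bound and (7), after increasing $C$.

To identify $\beta_1$ and $\beta_2$, we may fix $m$ and let $p\to0$. By Taylor's formula, the mean of $f/f(\theta)$ over a small $d_1$-ball is

$$e^{-\beta}=1+\frac t2W+\frac{t^2}{8}\,\frac{m+2}{m+4}\,\frac{\Delta^2f}{f}+o(t^2).$$

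Also $s=te^{-2\beta/m}$, so $t=s-s^2W/m+o(s^2)$. This yields (9) for $d_1$.

A small $d_2$-ball and the Euclidean ball of equal volume, of radius $\rho'$ say, differ only within a shell $|y|=\rho'+O(\rho'^3)$. This shell has relative volume $O(\rho'^2)$. Both balls are invariant under permutations and sign changes of the coordinates. The average of $f(\theta+y)$ over these symmetries is $f(\theta)+|y|^2\Delta f(\theta)/(2m)+O(|y|^4)$, which is constant on the shell up to $O(\rho'^4)$. The two means of $f$ therefore differ by $O(\rho'^6)$, with constants depending on $m$. Hence (9) also holds for $d_2$. ∎

The characteristics of $f$ that govern the bias are

$$a_f=\frac{\sigma_m}{m}\,E\big(f^{-2/m}|\nabla U|^2\big),\qquad b_f=\frac{\sigma_m^2}{8}\,E\big(f^{-4/m}W^2\big). \tag{11}$$

We also write

$$z=\Big(\frac kn\Big)^{2/m},\qquad\mu_j=EP_1^{2j/m}=\frac{\Gamma(k+2j/m)\,\Gamma(n)}{\Gamma(k)\,\Gamma(n+2j/m)}.$$

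**Theorem 2.1.** Let $f\in\mathcal G_m(K)$, $l\in\{1,2\}$ and $1\le k<n$. For every $r\ge1$,

$$\Big|E\hat H^{(l)}_{k,n}-H(f)-\big(\ln n-\psi(n)\big)-\sum_{j=1}^{r-1}\mu_j\,E\beta_j(\Theta)\Big|\le m(Cr)^r\mu_r. \tag{12}$$

If $m\ge6$, then

$$E\hat H^{(l)}_{k,n}-H(f)=-a_fz+b_fz^2+O\big(z/m+z^2+mz^3\big). \tag{13}$$

**Proof.** Inequality (12) follows from (6) and (8). By (5), $E\beta_1=-a_f$.

Next, let $G=\Delta(f^{-4/m})=f^{-4/m}\big(4\Delta U/m+16|\nabla U|^2/m^2\big)$. By (4), $|\partial_iG|\le C/m$ for each $i$. Hence

$$\int f^{-4/m}\Delta^2f=E(WG)=E(\nabla U\cdot\nabla G)=O(1).$$

Since $EW^2\le Cm$, we obtain $E\beta_2=b_f+O(1)$. Moreover, $a_f\le C$ and $b_f\le Cm$.

For $x\ge1$ and $0\le h\le1$, log-convexity of the gamma function gives

$$\Gamma(x+h)/\Gamma(x)=x^h\big(1+O(h/x)\big). \tag{14}$$

Thus $\mu_j=z^j(1+O(1/m))$ for $j\le3$. Finally, $1/n\le z^3$. Taking $r=3$ in (12) proves (13). ∎

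**Remark 2.1.** (i) By (4), (5) and the Cauchy–Schwarz inequality,

$$(EW^2)^2\le Cm\,E|\nabla U|^2,\qquad\big(E|\nabla U|^2\big)^2\le EW^2\cdot\operatorname{Var}U.$$

So (3) implies $a_f\asymp1$, $b_f\asymp m$ and $\operatorname{Var}\ln f(\Theta)\ge cm$.

(ii) The logarithmic Sobolev inequality for the uniform distribution on the torus gives $E|\nabla U|^2\ge c\,(m\ln2\pi-H(f))$ with an absolute constant [13]. By the second inequality in (i), condition (3) therefore holds whenever the entropy per angle stays a fixed amount below $\ln2\pi$ and the specific heat $\operatorname{Var}U/m$ stays bounded. Products of copies of a fixed non-uniform density are examples.

**Corollary 2.1.** Let $f\in\mathcal G_m(K)$ satisfy (3), let $m\ge m_0$, and consider $z\le c$. The bias of either circular estimator is positive for $z\ge(1+C/m)\,a_f/b_f$ and negative for $z\le(1-C/m)\,a_f/b_f$. For every $k$, its minimum over $n$ in this range is

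$$-\big(1+O(1/m)\big)\frac{a_f^2}{4b_f},$$

which is of order $1/m$.

**Proof.** For $2a_f/b_f\le z\le c$, the remainder in (13) is less than $b_fz^2/4$, so the bias is positive. For $z=xa_f/b_f$ with $x\le2$, the bias equals $(a_f^2/b_f)\,x\,\big(x-1+O(1/m)\big)$. The value $x=1/2$ is attained up to an error $O(1/n)$. ∎

Thus the term $-a_fz$, which leads the fixed-$m$ expansions of [6,7], takes over only when $n/k=m^{m/2}e^{O(m)}$. By then the bias is already $O(1/m)$.

## 3. Variance and Sample Size

**Theorem 3.1.** Let $f\in\mathcal G_m(K)$.

(i) For $l=0,1,2$ and $1\le k<n$, $\operatorname{Var}\hat H^{(l)}_{k,n}\le C^mk^2(\ln n)^2/n$.

(ii) Suppose also that (3) holds, and fix $k$ and $R>0$. For $l=1,2$, $m\ge m_0$ and all $n$ with $mz^2\le R$,

$$\operatorname{Var}\hat H^{(l)}_{k,n}=\big(1+O(m^{-1/8})\big)\,\frac{\operatorname{Var}\ln f(\Theta)}{n}.$$

In (ii) the constants may also depend on $k$ and $R$.

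**Proof.** We use the Efron–Stein inequality [14]. It states that $\operatorname{Var}S\le\sum_iE(S-S_i)^2$, where $S_i$ is either $S$ with $\Theta_i$ resampled or any function not involving $\Theta_i$.

(i) We apply Stone's cone argument [15]. Center coordinates at a sample point. For $d_1$ use nearest representatives in $\mathbb R^m$, and for $d_2$ use the embedding of the torus in $\mathbb R^{2m}$. Cover the space by $C^m$ cones of angular diameter less than $\pi/3$. In each cone, only the $k$ points closest to the center can have the center among their $k$ nearest neighbors.

Resampling one point therefore changes at most $kC^m$ terms in (1). By (7), each term is at most $Cm+\max_i|\ln P_i|$ in absolute value, where $P_i=P(\Theta_i,d(i,k,n))$. Since $\Pr(\min_iP_i\le x)\le n^2x$, this bound has second moment at most $C(m+\ln n)^2$. This proves (i).

(ii) Put $\xi_i=\ln[nf(\Theta_i)V(d(i,k,n))]$, and define $\xi_i'$ in the same way with $k+1$. Then

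$$\hat H^{(l)}_{k,n}=-\frac1n\sum_i\ln f(\Theta_i)+\frac1n\sum_i\xi_i-\psi(k).$$

We have $\operatorname{Var}\ln f(\Theta)\ge cm$ and $m\sqrt z\le Cm^{3/4}$. By the triangle inequality for standard deviations, it suffices to prove

$$\operatorname{Var}\sum_i\xi_i\le Cn\,(1+m\sqrt z). \tag{15}$$

Lemma 2.3 with $r=2$ gives $|\beta(\theta,p)|\le C(1+z|W(\theta)|)\max(1,np)^{4/m}$. Recall that $|W|\le Cm$. Treating $np\le m^4$ and $np>m^4$ separately, we obtain

$$|\beta(\theta,p)|\le u(\theta)+C(np)^{3/4},\qquad u=C(1+z|W|). \tag{16}$$

By (4) and (5), $|E(We^{xW})|\le Cm|x|\,Ee^{xW}$ for real $x$, so $Ee^{xW}\le e^{Cmx^2}$. Hence $Ee^{2u(\Theta)}\le C$. As $\xi_1=\ln(nP_1)+\beta(\Theta_1,P_1)$, it follows that $E\xi_1^4\le C$, and likewise $E\xi_1'^4\le C$.

Let $\mathcal N$ be the set of indices $i$ for which $\Theta_1$ is among the $k$ nearest neighbors of $\Theta_i$. Deleting $\Theta_1$ removes $\xi_1$ and replaces $\xi_i$ by $\xi_i'$ for $i\in\mathcal N$. By exchangeability, $E\sum_{i\in\mathcal N}(\xi_i-\xi_i')^4=kE(\xi_1-\xi_1')^4\le C$. The Efron–Stein and Hölder inequalities now give

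$$\operatorname{Var}\sum_i\xi_i\le Cn\big(1+(E|\mathcal N|^3)^{1/2}\big). \tag{17}$$

Condition on $\Theta_1$ and on up to three other points. For all of these points to belong to $\mathcal N$, the ball about each of them that reaches $\Theta_1$ must contain fewer than $k$ of the remaining points. For a ball of probability $p$, the chance of this is at most $Ce^{-cnp}$. We bound the chance of the intersection by the geometric mean of these bounds. Writing $P=P(\phi,d(\theta,\phi))$ and $A(\theta,\phi)=ne^{-cnP}$, we get

$$E|\mathcal N|^3\le C+C\int\Big(\int A(\theta,\phi)f(\phi)\,d\phi\Big)^3f(\theta)\,d\theta .$$

For fixed $\phi$, the variable $P$ is uniform when $\theta$ has density $f$. Hence $\int A(\theta,\phi)f(\theta)\,d\theta\le C$. Hölder's inequality then yields

$$E|\mathcal N|^3\le C+C\,\sup_\theta B(\theta)^2\,Ee^{2u(\Theta)},\qquad B(\theta)=\int A(\theta,\phi)f(\phi)e^{-u(\phi)}\,d\phi. \tag{18}$$

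Since $f(\phi)=Pe^{\beta(\phi,P)}/V(d(\theta,\phi))$, inequality (16) gives

$$B(\theta)\le C\int nP\,e^{-cnP/2}\,\frac{d\phi}{V(d(\theta,\phi))}.$$

Put $\rho=d(\theta,\phi)$ and $v=nf(\theta)V(\rho)$. The measure $d\phi/V$ is carried to $dv/v$. By (4) and (7),

$$|\ln(nP/v)|\le C\min(m,\sqrt m\,\rho)\le C_1m\min\big(1,\sqrt z\,v^{1/m}\big).$$

For $v\le e^{2C_1m}$ the right side is at most $Cm\sqrt z$. For larger $v$ we have $nP\ge\sqrt v$. Therefore $B(\theta)\le C(1+m\sqrt z)$. Together with (17) and (18), this proves (15). ∎

Let $N^{(l)}_k(f,\varepsilon)$ be the least $N$ such that $E\big(\hat H^{(l)}_{k,n}-H(f)\big)^2\le\varepsilon^2$ for all $n\ge N$.

**Corollary 3.1.** Fix $k$. Let $m\to\infty$ with $m\varepsilon\to\infty$ and $\varepsilon/m\to0$. Uniformly over $f\in\mathcal G_m(K)$ satisfying (3),

$$N^{(l)}_k(f,\varepsilon)=\Big(\big(1+o(1)\big)\frac{b_f}{\varepsilon}\Big)^{m/4},\qquad l=1,2.$$

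**Proof.** Put $z_*=(\varepsilon/b_f)^{1/2}$, so that $z_*\to0$ and $mz_*\to\infty$. For $z\le2z_*$, equation (13) gives a bias of $b_fz^2+o(\varepsilon)$. By Theorem 3.1(i), the standard deviation is at most $k(Cz)^{m/6}=o(\varepsilon)$. The threshold is therefore at $z=(1+o(1))z_*$. ∎

Extrapolation to $n=\infty$ was used empirically in [4] and analyzed for fixed $m$ in [6]. Since (12) is explicit in $r$, we can let its order grow with $m$. We use the weights $w_q=(-1)^{q-1}\binom rq$, $1\le q\le r$. They satisfy $\sum_q|w_q|\le2^r$ and $\sum_qw_qh(q)=h(0)$ for every polynomial $h$ of degree less than $r$.

**Corollary 3.2.** Let $f\in\mathcal G_m(K)$, $l\in\{1,2\}$, $m\ge m_0$, $1/m\le\varepsilon\le m$ and $r=\lceil\ln(4m/\varepsilon)\rceil$. Compute $\hat H^{(l)}_{1,n_q}$ from the first $n_q=\lfloor nq^{-m/2}\rfloor$ observations. If $n\ge(C_1r)^m$, with $C_1=C_1(K)$ large enough, then $\sum_qw_q\hat H^{(l)}_{1,n_q}$ has root mean square error at most $\varepsilon$.

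**Proof.** Here $z=n^{-2/m}\le(C_1r)^{-2}$, $n_q\ge C_1^m/2$ and $r\le m/2$. By (14), at sample size $n_q$ we have $\mu_j=\Gamma(1+2j/m)(qz)^j(1+O(1/n_q))$ for $j\le r$. The weights cancel the main parts of the terms $1\le j<r$ in (12). The remainders contribute at most $m(Cr^2z)^r\le me^{-r}\le\varepsilon/4$. The terms of order $1/n_q$, and the standard deviation bounded by Theorem 3.1(i), contribute at most $2^{-m}$ when $C_1$ is large. ∎

## 4. The Estimate Based on the Euclidean Distance

The Euclidean distance cuts every circle at zero. About $m\sqrt z$ coordinates of a typical observation lie within $\sqrt z$ of the cut, and each of them removes a constant fraction of the NN ball. This produces a much larger bias.

**Theorem 4.1.** For every $f\in\mathcal G_m(K)$, $m\ge m_0$ and $z\le c$,

$$E\hat H^{(0)}_{k,n}-H(f)\asymp m\sqrt z .$$

**Proof.** Let $x_i=\min(\theta_i,2\pi-\theta_i)$, $h=p^{2/m}$ and $t=\rho(\theta,p)^2/(m+2)$. By (7), $c_1h\le t\le C_1h$ for some constants $c_1,C_1$. Define

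$$Y=\frac1m\sum_ie^{-x_i^2/(4C_1h)},\qquad Y'=\frac1m\,\#\{i:x_i^2\le c_1h\}.$$

Suppose first that $Y+h$ is small. Lemma A.2 and the inversion in (10) give $e^{-\beta(\theta,p)}=I(g)$ for a function $g$ satisfying

$$\|g\|\le C(Y+h),\qquad g(1)\le-cY'+C\big(h+\sqrt h\,Y\big).$$

Lemma 2.2 then gives

$$cY'-C\big(h+Y^2+Y/\sqrt m\big)\le\beta(\theta,p)/m\le C(Y+h).$$

If $Y+h$ is not small, these inequalities follow from (7) after increasing $C$.

The one- and two-angle marginal densities are bounded above and below. For $\theta=\Theta$ we therefore have $EY'\ge c\sqrt h$, $EY\le C\sqrt h$ and $EY^2\le C(h+\sqrt h/m)$. Hence, for $m\ge m_0$ and all $p$,

$$cm\,p^{1/m}-Cm\,p^{2/m}\le E\beta(\Theta,p)\le Cm\,p^{1/m}.$$

The result follows from (6) and (14). ∎

By Theorem 3.1(i), the standard deviation is negligible compared with this bias. We obtain the following corollary.

**Corollary 4.1.** Fix $k$. For $f\in\mathcal G_m(K)$, all sufficiently large $m$ and $\varepsilon\le cm$,

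$$(cm/\varepsilon)^m\le N^{(0)}_k(f,\varepsilon)\le(Cm/\varepsilon)^m.$$

Under the assumptions of Corollary 3.1, $N_k^{(0)}=\big(N_k^{(l)}\big)^{4+o(1)}$ for $l=1,2$.

## 5. An Estimate Based on the Circular Distances to All Neighbors

When $n$ is subexponential in $m$, an observation typically has no close neighbor. Its distances to the other observations still estimate the Taylor coefficients of $E\ln Z_\Theta(\lambda)$ at $\lambda=0$. By Lemma 2.1, the entropy is determined by the same function at $\lambda=\infty$. We pass from one end to the other by analytic continuation, borrowing the interpolation idea that Barvinok [16] developed for computing partition functions.

Let $d$ be $d_1$ or $d_2$. We assume that, for a fixed $\eta>0$,

$$Z_\theta(\lambda)\ne0\quad\text{for all }\theta\text{ and all complex }\lambda\text{ within distance }\eta\text{ of }[0,\lambda_0]. \tag{19}$$

This is a Lee–Yang type condition, which excludes phase transitions as the angles are gradually tethered to $\theta$. The next lemma verifies it in two cases by standard arguments of statistical mechanics.

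**Lemma 5.1.** Let $f\in\mathcal G_m(K)$. Condition (19) holds with $\eta=\eta(K)$ in each of the following cases.

(i) *Chains.* In some ordering of the angles, $u_\alpha=0$ unless the non-zero entries of $\alpha$ lie among $K$ consecutive positions. The couplings need not be small.

(ii) *Weak couplings.* The left side of (2), restricted to those $\alpha$ with at least two non-zero entries, is at most a small constant $c(K)$. The one-angle potentials need not be small.

**Proof.** Write $\lambda=\lambda'+\tau$ with $\lambda'\in[0,\lambda_0]$ and $|\tau|\le\eta$.

(i) Consider the density proportional to $f(\phi)e^{-\lambda'd^2(\theta,\phi)/2}$. Under it, blocks of $\lceil K\rceil$ consecutive angles form a Markov chain. Its transition kernels $T_j$ have densities at least $c$, so they contract complex measures of total mass zero by a factor $1-c$ in total variation.

Let $\pi_j$ be the law of block $j$, and let $Q_j$ be its contribution to $d^2/2$. Define complex measures of mass one by

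$$\nu_1=\pi_1,\qquad\nu_{j+1}=\frac{(e^{-\tau Q_j}\nu_j)\,T_j}{\int e^{-\tau Q_j}d\nu_j}.$$

If $\|\nu_j-\pi_j\|\le1$, the denominator is $1+O(\eta)$. Then $\|\nu_{j+1}-\pi_{j+1}\|\le(1-c)(1+C\eta)\le1$ for small $\eta$. By induction no denominator vanishes. Their product is $Z_\theta(\lambda)/Z_\theta(\lambda')$.

(ii) Apply Lemma A.1 with $F$ equal to the Boltzmann factor of the couplings. Absorb the one-angle potentials and the factor $e^{-\lambda d^2/2}$ into the measures $\pi_i$, normalized at $\tau=0$. Each $\pi_i$ is within $C\eta$ of a probability measure, and $\|F_i(y_i,\cdot)-1\|_*$ is small when $c(K)$ is small. The hypotheses of Lemma A.1 therefore hold. ∎

**Theorem 5.1.** Fix $K$ and $\eta$, and let $0<\varepsilon\le m$. There is $C=C(K,\eta)$ such that, whenever

$$n\ge(2m)^{C\ln^C(4m/\varepsilon)},$$

some estimator of the form

$$\tilde H_n=\frac1n\sum_{i=1}^n\Pi\big(d^2(i,1,n),\dots,d^2(i,n-1,n)\big) \tag{20}$$

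has root mean square error at most $\varepsilon$ for every $f\in\mathcal G_m(K)$ satisfying (19). Here $\Pi$ is a symmetric polynomial that depends only on $K,\eta,m,n$ and $\varepsilon$.

**Proof.** In this proof constants may depend on $\eta$. Put $r=\lceil\ln(4m/\varepsilon)\rceil$ and

$$\Psi_\theta(\lambda)=-\ln Z_\theta(\lambda)+\frac m2\ln\frac{2\pi}{1+\lambda},\qquad\Psi(\lambda)=E\Psi_\Theta(\lambda).$$

We first express the entropy through finitely many values of $\Psi$. By Lemma 2.1, for real $\lambda\ge Cr$ the function $\Psi$ is within $m(Cr/\lambda)^r$ of a polynomial in $1/\lambda$ of degree less than $r$, with constant term $H(f)$. Set $\lambda_q=C_1r^2/q$ for $1\le q\le r$, with $C_1$ large. The weights of Section 3 give

$$\Big|\sum_{q=1}^rw_q\Psi(\lambda_q)-H(f)\Big|\le me^{-r}. \tag{21}$$

Next we continue $\Psi$ from the origin. For a small $\gamma>0$, map the unit disc by

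$$\lambda(x)=\gamma\big((1-x)^{-\gamma}-1\big).$$

The image lies in the sector $|\arg(\lambda+\gamma)|<\gamma\pi/2$. Choose $\gamma\le1/2$ so that every point of this sector either has real part at least $\lambda_0$ or lies within $\eta$ of $[0,\lambda_0]$. By Lemma 2.1 and (19), $\Psi_\theta(\lambda(x))$ is holomorphic in the disc.

Its real part is at least $-Cm$. This follows from Lemma 2.1 when $\operatorname{Re}\lambda\ge\lambda_0$, and from $|Z_\theta(\lambda)|\le e^{Cm}$ on the remaining bounded set. Carathéodory's coefficient inequality therefore gives

$$\Psi(\lambda(x))=\sum_{j\ge0}e_jx^j,\qquad|e_j|\le Cm.$$

We have $\lambda_q=\lambda(x_q)$ with $0<x_q\le1-(Cr)^{-2/\gamma}$. Take $J=\lceil C_2r^{1+2/\gamma}\rceil$ with $C_2$ large. The terms with $j>J$ then contribute at most $m2^{-r}e^{-r}$ at each $x_q$. By (21),

$$\Big|\sum_{q=1}^rw_q\sum_{j=0}^Je_jx_q^j-H(f)\Big|\le2me^{-r}\le\varepsilon/2. \tag{22}$$

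It remains to estimate $e_0,\dots,e_J$. We use the series $-\ln y=\sum_{j\ge1}(1-y)^j/j$, as Zhang [17] did for discrete entropy. Given $J+1$ observations, let $Q_i=d^2(\Theta_1,\Theta_{i+1})/2$ and put

$$\hat\Psi(\lambda)=\sum_{j=1}^J\frac1j\prod_{i=1}^j\big(1-e^{-\lambda Q_i}\big)+\frac m2\ln\frac{2\pi}{1+\lambda}.$$

Given $\Theta_1$, the $j$th product has mean $(1-Z_{\Theta_1}(\lambda))^j$. Hence $E\hat\Psi$ and $\Psi$ have the same Taylor polynomial of degree $J$ at zero. For $j\le J$, the Taylor coefficient $\hat e_j$ of $\hat\Psi(\lambda(x))$ is thus an unbiased estimator of $e_j$. It is a polynomial in $Q_1,\dots,Q_J$.

On the circle $|x|=c/m$ we have $|1-e^{-\lambda(x)Q_i}|\le1/2$, so Cauchy's estimate gives $|\hat e_j|\le(Cm)^{j+1}$. The statistic

$$S=\sum_{q=1}^rw_q\sum_{j=0}^J\hat e_jx_q^j$$

is therefore bounded by $(2m)^{CJ}$. Its bias is at most $\varepsilon/2$ by (22).

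Average $S$ over $\lfloor n/(J+1)\rfloor$ disjoint groups of observations. Since $1/\varepsilon\le e^r$ and $r\le J$, the variance is at most $\varepsilon^2/4$ once $n\ge(2m)^{C'J}$. Averaging further over all permutations of the sample keeps the mean, does not increase the variance, and produces the form (20). ∎

**Remark 5.1.** (i) For accuracy $\delta$ per angle, that is $\varepsilon=\delta m$, the sample size is $(2m)^{C\ln^C(4/\delta)}$, a polynomial in $m$. The version with disjoint groups takes $O(nm+nJ^C)$ arithmetic operations.

(ii) The estimator does not know the potential, which angles interact, or their order along a chain. We do not claim that it is optimal among all estimators. Procedures that use individual coordinates and fit the interactions may need fewer observations.

## 6. Comparison with Monte Carlo Results

Table 1 of [5] concerns a product of three bivariate von Mises densities, with $m=6$ and $H(f)=1.8334$. This dimension is too small for a quantitative test of our large-$m$ statements, but the pattern agrees with them.

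For every $k=1,\dots,5$, the circular estimate lies above the true value at $n=5\times10^4$ and below it from $n=6\times10^5$ onward. The lowest tabulated values fall short by $0.038$ for $k=1$ and by $0.040$ for each of $k=2,\dots,5$. Corollary 2.1 predicts both the crossing and a depth that does not depend on $k$. The Euclidean estimates stay above the true value, as in Theorem 4.1.

On the largest samples in [5], the circular and Euclidean biases had nearly equal magnitude. This does not persist when $m$ is large and $z$ is small. By Theorems 2.1 and 4.1, the ratio of the circular to the Euclidean bias is then $O(\sqrt z/m+z^{3/2})$.

Our constants grow quickly with $K$, and we have not tried to make them useful for computation. The observations are assumed independent throughout, so correlated frames of a molecular dynamics trajectory are not covered.

## Appendix

Here we prove Lemmas 2.1 and 2.2 and the auxiliary Lemmas A.1 and A.2.

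Let $\Omega$ be the strip $|\operatorname{Im}y|\le1/(2K)$ modulo $2\pi$, and let $M=e^{1/(2K)}$. For a continuous function $h$ on $\Omega^m$, put

$$\|h\|_*=\inf\sum_TM^{|T|}\sup|h_T|.$$

The infimum is over decompositions $h=\sum_Th_T$ in which $h_T$ is continuous and depends only on the coordinates in $T\subseteq\{1,\dots,m\}$. This is a Banach algebra norm that dominates the supremum norm. Fix $\delta>0$ with

$$\vartheta=\frac{1+\delta}{M(1-\delta)}<1.$$

The following argument is modeled on the high-temperature method of Israel [18].

**Lemma A.1.** Let $F$ be continuous and nowhere zero on $\Omega^m$. Let $F_i(y)$ be $F(y)$ divided by its value with $y_i$ replaced by 0. Suppose that complex measures $\pi_1,\dots,\pi_m$ on $\Omega$ satisfy, for every $i$,

$$\Big\|\int F_i\,d\pi_i-1\Big\|_*\le\delta,\qquad\int\|F_i(y_i,\cdot)\|_*\,|\pi_i|(dy_i)\le1+\delta .$$

Let $\pi$ be their product. Then $\Xi=\int F\,d\pi\ne0$, and $|\int hF\,d\pi|\le|\Xi|\,\|h\|_*$ for all $h$.

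**Proof.** Let $N$ be the norm of the functional $h\mapsto\int hF\,d\pi$ with respect to $\|\cdot\|_*$. It is finite, and it is positive because $F\pi$ is a non-zero measure.

Suppose that $h$ depends only on the coordinates in $T$, and let $i\in T$. By Fubini's theorem, the functional takes the same value at $h$ and at

$$\tilde h=\int hF_i\,d\pi_i\Big/\int F_i\,d\pi_i .$$

The hypotheses give $\|\tilde h\|_*\le\vartheta M^{|T|}\sup|h|$. For constant $h$, the value of the functional is $h\,\Xi$. Hence $N\le\max(|\Xi|,\vartheta N)$, which forces $0<N\le|\Xi|$. ∎

We apply this to $F(y)=f(\theta+y)/f(\theta)$. By (2), $\|F_i(y_i,\cdot)\|_*\le e^{2K}$.

Let $\mathcal A$ be the space of functions continuous on $\Omega$ and holomorphic inside, with the supremum norm. Let $\delta_0$ denote evaluation at zero. For linear functionals $D_1,\dots,D_m$ on $\mathcal A$, let $\Xi(D)$ be the result of applying $\delta_0+D_i$ to the $i$th variable of $F$, for every $i$. By the Hahn–Banach and Riesz theorems, each $D_i$ is represented by a measure of the same norm. Lemma A.1 therefore applies with $\pi_i=\delta_0+D_i$ on the convex set $\max_i\|D_i\|\le\delta e^{-2K}$.

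On this set, $\ln\Xi$ is holomorphic and vanishes at $D=0$. The derivative of $\Xi$ when $D_i$ moves in a direction $D'$ is $\int hF\,d\pi$, where $h=\int F_i\,dD'\big/\int F_i\,d\pi_i$. Since $\|h\|_*\le C\|D'\|$, Lemma A.1 gives

$$|\ln\Xi(D)-\ln\Xi(\tilde D)|\le C\sum_{i=1}^m\|D_i-\tilde D_i\|. \tag{23}$$

**Proof of Lemma 2.1.** Let $q(y)=y^2/2$ for $d_1$ and $q(y)=1-\cos y$ for $d_2$. Define a functional $D(\lambda)$ on $\mathcal A$ by

$$(\delta_0+D(\lambda))h=\sqrt{\frac{\lambda}{2\pi}}\int_{-\pi}^{\pi}h(y)e^{-\lambda q(y)}\,dy .$$

Then $Z_\theta(\lambda)=f(\theta)(2\pi/\lambda)^{m/2}\,\Xi(D(\lambda),\dots,D(\lambda))$. We claim that there are functionals $L_j$ with $\|L_j\|\le(Cj)^j$ such that

$$\Big\|D(\lambda)-\sum_{j=1}^{r-1}L_j\lambda^{-j}\Big\|\le(Cr/\operatorname{Re}\lambda)^r\qquad(r\ge1,\ \operatorname{Re}\lambda\ge1). \tag{24}$$

This is Watson's lemma, made uniform in $\operatorname{Im}\lambda$.

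Let $\sup|h|\le1$ and fix a small $v_0=v_0(K)$. After the substitution $v=q(y)$, the region $q\le v_0$ contributes

$$\sqrt{\lambda/\pi}\int_0^{v_0}v^{-1/2}G(v)e^{-\lambda v}\,dv .$$

Here $G(v)=\sum_jG_jv^j$ depends linearly on $h$, is holomorphic and bounded by $C$ on $|v|\le2v_0$, and has $G_0=h(0)$.

Deform the path into the ray $\arg v=-\arg\lambda$, followed by an arc of $|v|=v_0$. The ray contributes

$$\pi^{-1/2}\int_0^{v_0|\lambda|}x^{-1/2}G(x/\lambda)e^{-x}dx=\sum_{j=0}^{r-1}\frac{\Gamma(j+\frac12)}{\sqrt\pi}\,G_j\lambda^{-j}+O\big((Cr/|\lambda|)^r\big).$$

Indeed, for every $x>0$, the function $G(x/\lambda)1\{x\le v_0|\lambda|\}$ differs from $\sum_{j<r}G_j(x/\lambda)^j$ by at most $(Cx/|\lambda|)^r$. On the arc, at angular distance $\chi$ from $v_0$, we have $\operatorname{Re}(\lambda v)\ge v_0\operatorname{Re}\lambda+c|\lambda|\chi^2$. So the arc contributes at most $Ce^{-v_0\operatorname{Re}\lambda}$.

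The region $q>v_0$ splits into a bounded number of intervals. On each of them, either $|q''|\ge c$, or $q'$ is monotone with $|q'|\ge c$. On such an interval, van der Corput's lemma [19, Chapter VIII] bounds $|\int Ae^{\mathrm i\omega q}|$ by $C(1+|\omega|)^{-1/2}\big(\sup|A|+\int|A'|\big)$. We take $A=he^{-q\operatorname{Re}\lambda}$ and $\omega=-\operatorname{Im}\lambda$. This region then contributes at most $Ce^{-c\operatorname{Re}\lambda}$. Since $e^{-x}\le(r/x)^r$, claim (24) follows.

Now put $D^{(r)}(\tau)=\sum_{j=1}^{r-1}L_j\tau^j$, which has norm at most $C|\tau|$ for $|\tau|\le c/r$. Define

$$\Lambda(\lambda)=\frac1m\ln\Xi\big(D(\lambda),\dots,D(\lambda)\big),\qquad\Lambda_r(\tau)=\frac1m\ln\Xi\big(D^{(r)}(\tau),\dots,D^{(r)}(\tau)\big).$$

All the stated bounds follow from (23) and (24). For real arguments, $\Xi$ is real and non-zero along the segment from $D=0$, so the logarithms are real. ∎

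**Proof of Lemma 2.2.** Write $I(g)=\int e^{mg}d\mu$. The complex measure $\mu$ has mass one. By Stirling's formula, its variation at $\zeta=1+\mathrm iy$ is at most $C\sqrt\nu\,(1+y^2)^{-\nu/2}dy$. Its total variation is therefore bounded by an absolute constant.

We first show, by the saddle-point method [20], that $I(g)\ne0$ when $\|g\|\le\epsilon_0$, a small absolute constant. Put $S(\zeta)=\zeta-\ln\zeta+(m/\nu)g(\zeta)$. By Cauchy's estimates and Rouché's theorem, $S'$ has a zero $\zeta_*=1+O(\epsilon_0)$. Also $S''(\zeta_*)=1+O(\epsilon_0)$, and $S'''$ is bounded near 1. Shift the line of integration to pass through $\zeta_*$. On the new line,

$$\operatorname{Re}\big[S(\zeta_*+\mathrm iy)-S(\zeta_*)\big]\le-\tfrac14\ln(1+y^2).$$

For $|y|$ below a small absolute constant, this follows from Taylor's formula. For larger $|y|$, it holds because the left side equals $-\frac12\ln(1+y^2)+O(\epsilon_0)$. Substituting $y=v/\sqrt\nu$, we obtain

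$$\sqrt\nu\int e^{\nu[S(\zeta_*+\mathrm iy)-S(\zeta_*)]}\,dy=\sqrt{2\pi/S''(\zeta_*)}+o(1)$$

as $m\to\infty$, uniformly in $g$. Thus $I(g)\ne0$ for $m$ above an absolute constant. For the finitely many other $m$, we have $|I(g)-1|\le C(e^{m\epsilon_0}-1)<1$ after decreasing $\epsilon_0$.

It follows that $\mathcal L=m^{-1}\ln I$ is holomorphic on $\|g\|<\epsilon_0$, with $\mathcal L(0)=0$ and $\operatorname{Re}\mathcal L\le C$. The Borel–Carathéodory inequality on complex lines through zero gives $|\mathcal L|\le C$ on $\|g\|\le\epsilon_0/2$. On $\|g\|\le\epsilon_0/4$, Cauchy's estimates give the Lipschitz bound and

$$\mathcal L(g)=\int g\,d\mu+O(\|g\|^2).$$

Since $|g(1+\mathrm iy)-g(1)|\le C\|g\|\min(1,|y|)$, we have $\int g\,d\mu=g(1)+O(\|g\|/\sqrt m)$. Finally, if $g$ is real on the real axis, then $I(xg)$ is real and non-zero for $0\le x\le1$, so $\mathcal L(g)$ is real. ∎

**Lemma A.2.** Let $f\in\mathcal G_m(K)$, $d=d_0$, $t\le c$ and $x_i=\min(\theta_i,2\pi-\theta_i)$. Put $Y_t=m^{-1}\sum_ie^{-x_i^2/(4t)}$. For $\operatorname{Re}\zeta>1/2$,

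$$Z_\theta(\zeta/t)=f(\theta)(2\pi t/\zeta)^{m/2}e^{mg(\zeta)},$$

where $g$ is holomorphic, is real on the real axis, and satisfies

$$\|g\|\le C(Y_t+t),\qquad g(1)\le-\frac cm\,\#\{i:x_i^2\le t\}+C\big(t+\sqrt t\,Y_t\big).$$

**Proof.** Let $\lambda=\zeta/t$. The functional in coordinate $i$ is now

$$\ell_ih=\sqrt{\frac\lambda{2\pi}}\int_{-\theta_i}^{2\pi-\theta_i}h(y)e^{-\lambda y^2/2}\,dy.$$

Take $h\in\mathcal A$ with $\sup|h|\le1$. By its Fourier series, the same integral over the whole line equals $h(0)+O(t)$.

On each omitted tail, write $h(y)=h(0)+y\tilde h(y)$, where $\tilde h$ and $\tilde h'$ are bounded on the real line. Integration by parts bounds the contribution of $y\tilde h(y)$ by $C\sqrt t\,e^{-x_i^2/(4t)}$. Hence

$$\|\ell_i-s_i\delta_0\|\le C\big(t+\sqrt t\,e^{-x_i^2/(4t)}\big),$$

where

$$s_i=1-\tfrac12\operatorname{erfc}\big(\theta_i\sqrt{\lambda/2}\big)-\tfrac12\operatorname{erfc}\big((2\pi-\theta_i)\sqrt{\lambda/2}\big).$$

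The inequality $|\operatorname{erfc}w|\le e^{-\operatorname{Re}(w^2)}$, valid for $\operatorname{Re}w\ge0$, gives $|s_i-1|\le\min\big(2/3,\,e^{-x_i^2/(4t)}\big)$. Thus $\ell_i=s_i(\delta_0+D_i)$ with $\|D_i\|\le C\big(t+\sqrt t\,e^{-x_i^2/(4t)}\big)$.

Set $mg=\sum_i\ln s_i+\ln\Xi(D)$. At $\zeta=1$, every $\ln s_i$ is negative, and $\ln s_i\le-c$ when $x_i^2\le t$. Both bounds now follow from (23). ∎
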